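# Optimal Reductions to Classification With Few Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurate can a reduction to binary classification be if each prediction may consult only $T$ classifiers? We answer this exactly, for every finite learning domain and every binary error rate $\epsilon=\frac12-\gamma$. The optimal reduction is a knockout tournament in which labels enter many times. Reaching error $\delta$ on $\ell$ classes takes about $\ln(\ell/\delta)/2\gamma$ evaluations for small $\gamma$, where voting and output codes need order $\ln(\ell/\delta)/\gamma^2$. Up to constant factors, this saving requires no additional training calls.

## 1 Introduction

### 1.1 Motivation

Beygelzimer, Dani, Hayes, Langford and Zadrozny [2] judge a reduction by the loss $g(\epsilon)$ that it guarantees when every binary classifier has error at most $\epsilon$. They also count oracle calls, but observe that parallel calls can be merged by adding an index to the features.

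Merging does not change the number of classifier *evaluations* needed for a prediction, and the reductions in [2] differ sharply in this respect. The tree reduction uses $\log_2\ell$ evaluations and guarantees $\epsilon\log_2\ell$. The Hadamard code uses about $\ell$ and guarantees $4\epsilon$. This suggests a question:

*What is the smallest $g(\epsilon)$ achievable with $T$ evaluations per prediction?*

The analogy with error correcting codes suggests that each evaluation is one use of a noisy channel, worth $1-H(\epsilon)$ bits, where $H$ is binary entropy. We show that this analogy is exact for unmerged calls and wrong for evaluations. An evaluation is worth $\log_2(2-2\epsilon)$ bits, which is of order $\gamma$ rather than $\gamma^2$.

### 1.2 Method

The framework of [2] is representation independent, so a classifier may be asked to predict *which of two earlier predictors is right*. Evaluating that classifier first lets us skip one of the two predictors. We prove that applying this idea recursively, with suitable importance weights, is the best that any reduction can do.

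For $\ell$ classes the results compare as follows.

| Reduction | Calls | Evaluations | Error guarantee |
|---|---|---|---|
| Tree [2] | $\ell-1$ | $\log_2\ell$ | $\epsilon\log_2\ell$ |
| Hadamard code [2,5] | $<2\ell$ | $<2\ell$ | $4\epsilon$ |
| Boosted codes [8,14] | $O(\ln(\ell/\delta)/\gamma^2)$ | $O(\ln(\ell/\delta)/\gamma^2)$ | $\delta$ |
| Section 4 | $2^T-1$ | $T$ | exactly optimal |
| Section 5 | $O(\ln(\ell/\delta)/\gamma^2)$ | $O(\ln(\ell/\delta)/\gamma)$ | $\delta$ |

As in [2], we assume that the oracle succeeds on the problems it is given. Our reductions create no label noise, but their binary problems may be harder to represent than the original one. They take $\epsilon$ as a parameter.

### 1.3 Prior Work

The closest algorithm is the filter tree of Beygelzimer, Langford and Ravikumar [3], a tournament trained from the leaves and evaluated from the root. We take that architecture from them. Their bounds, including those for error-correcting tournaments, are multiples of the average binary regret and do not fall below it. We add repeated seeding, new importance weights, and a proof of optimality among all reductions.

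With two labels and two levels, our tournament uses the three distributions of Schapire's first boosting algorithm [13], with different labels in the third call. Weights obtained by backward induction, and lower bounds from an oracle that flips labels at random, come from Freund's boost-by-majority [6] and from drifting games [15]. Section 3 extends them to arbitrary domains and to limited evaluation.

AdaBoost [7] and its multiclass versions [8,14] evaluate order $1/\gamma^2$ classifiers. The guarantees for top-down trees [4,10] also depend on $1/\gamma^2$. Shaltiel and Viola [16] prove a query lower bound of this order for hardness amplification, where the encoding is fixed before the errors occur.

Two works reduce the number of *calls*. Alon, Gonen, Hazan and Moran [1] use $\tilde O(1/\gamma)$ weak hypotheses when these come from a class of bounded VC dimension, an assumption we do not make. Prairie and Tan [11] call the learner on encodings built from several examples. Our lower bound on evaluations allows such calls.

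### 1.4 Layout

1. Section 2 defines the model.
2. Section 3 identifies reductions with codes for a channel with feedback.
3. Section 4 finds the optimal reduction with $T$ evaluations.
4. Section 5 makes calls and evaluations small together.

## 2 Basic Definitions

### 2.1 Supervised Learning

A *domain* $(K,Y,l)$ consists of finite sets $K$ and $Y$ and a loss $l:K\times Y\to[0,1]$. A *problem* is a distribution $D$ on $X\times K$, and a predictor $h$ has loss $E_D\,l(k,h(x))$. In multiclass classification, $K=Y=\{1,\dots,\ell\}$ with $\ell\ge2$, and $l(k,y)=I(k\ne y)$. Throughout, $0<\epsilon<\frac12$ and $\gamma=\frac12-\epsilon$.

### 2.2 Reductions

We use a permissive definition, which strengthens the lower bounds.

**Definition 1** *(Reduction)* A reduction with $n$ calls and $T$ evaluations has two stages.

1. *Training.* For $t=1,\dots,n$, it presents a distribution $D_t$ on $X'\times\{0,1\}$ and receives a classifier $h_t:X'\to\{0,1\}$. It then writes a *note*. The distributions and the note may depend arbitrarily on $D$ and on the classifiers received so far.
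2. *Prediction.* The note and the test point $x$ determine a decision tree of depth at most $T$. Its nodes ask for values $h_t(x')$, and its leaves are predictions.

The numbers $n$ and $T$ do not depend on the problem. For finite $X$, the space $X'$ is countable and fixed before training, and the note has $o(|X|)$ bits. Both stages may use shared random coins. The reduction is *plain* if $X'=X$ and the tree for $x$ evaluates classifiers only at $x$.

The bound on the note prevents a reduction from tabulating all the answers. It leaves room for voting weights, validation results and any fixed number of stored examples.

We use importance weighted calls freely. Weights $w$ stand for the distribution proportional to $wD$, which Costing [19] samples by rejection. A call with $E\,w=0$ is skipped and its classifier is set to a constant.

A reduction *guarantees* $g$ if, on every problem, its expected loss is at most $g$ whenever the oracle's answers all have error at most $\epsilon$. A single call with random labels would make any guarantee vacuous, a form of abuse discussed in [2]. We therefore call a reduction *clean* if, whenever $k$ is a function of $x$ under $D$, the label is a function of $x'$ under every $D_t$.

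**Definition 2** *(Optimal error limitation)* Let $g_T(\epsilon)$ be the infimum of the guarantees of clean reductions with $T$ evaluations and any number of calls. Let $g_{n,T}(\epsilon)$ be the infimum over clean plain reductions with $n$ calls and $T$ evaluations.

### 2.3 Feedback Codes

A *decoder* of length $n$ is a decision tree $\tau$ on bits $z_1,\dots,z_n$, with leaves in $Y$ and no variable repeated on a path. It may read the bits in any order.

A sender who knows $k$ transmits the bits in the order $1,\dots,n$. Each is flipped with probability $\epsilon$, and the sender sees what was received. The least expected loss from each position satisfies $V_n(z)=l(k,\tau(z))$ and
$$V_{t-1}(z_{<t})=(1-\epsilon)\min_b V_t(z_{<t},b)+\epsilon\max_b V_t(z_{<t},b).$$
Write $L(k,\tau)=V_0$. A bit that $\tau$ never reads leaves these values unchanged.

A *source* is a random string in which each bit, given the past, equals 1 with probability in $[\epsilon,1-\epsilon]$. These are the sources of Santha and Vazirani [12]. The sequence $V_t$ is a submartingale under every source and a martingale under the best sender. Thus $L(k,\tau)$ is the minimum of $E\,l(k,\tau(z))$ over sources.

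Finally, define
$$c_{n,T}(\epsilon)=\min_\mu\max_k E_{\tau\sim\mu}L(k,\tau),$$
where $\mu$ ranges over distributions on decoders of length $n$ and depth at most $T$. This is the value of a finite game whose entries are continuous in $\epsilon$, so it is continuous in $\epsilon$.

## 3 Reductions and Feedback Codes

### 3.1 From a Code to a Reduction

Fix a decoder $\tau$. In call $t$, compute for each example $(x,k)$ the two numbers
$$v_b=V_t(h_1(x),\dots,h_{t-1}(x),b),\qquad b\in\{0,1\},$$
using the values for $k$. Form the importance weighted example
$$(x,k)\to\bigl(x,\ \arg\min_b v_b,\ |v_0-v_1|\bigr),$$
breaking ties toward 0. To predict, run $\tau$ on $(h_1(x),\dots,h_n(x))$, evaluating only the classifiers it asks for. This reduction is plain and clean, and it needs no note.

**Theorem 1** *(Equivalence)* *For every domain,*
$$g_{n,T}(\epsilon)=c_{n,T}(\epsilon)\qquad\text{and}\qquad g_T(\epsilon)=c_{2^T-1,\,T}(\epsilon).$$
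*Both are attained by the reduction above with a randomly chosen decoder.*

The theorem makes no independence assumption about the classifiers' errors. The weights ensure that adversarial errors do no more harm than channel noise.

*Proof of the upper bounds.* Let $b_t$ and $w_t$ be the label and weight of an example in call $t$. Along the string $h_1(x),\dots,h_n(x)$, the recursion gives
$$V_t-V_{t-1}=w_t\bigl(I(h_t(x)\ne b_t)-\epsilon\bigr).\tag{1}$$
The oracle's guarantee says that the right side has expectation at most zero under $D$. Summing over $t$ bounds the final loss by $E_D L(k,\tau)$. Now draw $\tau$ from an optimal $\mu$. ∎

### 3.2 From a Reduction to a Code

Two things complicate the converse. Later calls can depend on earlier errors, and one value $h_t(x')$ can be used at many test points.

*Proof of the lower bounds.* Fix $0<\alpha<\epsilon$ and $0<\eta<1$. In this proof all values are computed with $\alpha$ in place of $\epsilon$. Let $c=c_{n,T}(\alpha)$ for the first claim and $c=c_{2^T-1,T}(\alpha)$ for the second. By the minimax theorem, some distribution $\pi$ on $K$ has $E_{k\sim\pi}L(k,\tau)\ge c$ for every decoder in the relevant class.

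Let $|X|=N$. Draw labels $f(x)\sim\pi$ independently, and let $D$ be uniform on the pairs $(x,f(x))$. Fix the reduction's coins. All estimates below are uniform in them.

*The oracle.* On call $t$, let $b$ be a Bayes classifier for $D_t$. Form bits $z(t,x')$ by flipping each $b(x')$ independently with probability $\alpha$. Call $(t,x')$ *heavy* if $x'$ has mass greater than $N^{-1/2}$ under $D_t$. Return the classifier that equals $b$ on heavy points and $z(t,\cdot)$ elsewhere. If this classifier differs from $b$ on mass greater than $\epsilon$, return $b$ instead.

For a clean reduction, every answer has error at most $\epsilon$. By Hoeffding's inequality, the fallback is ever used with probability at most $n\exp(-2(\epsilon-\alpha)^2\sqrt N)=o(1)$.

*Shared variables.* Fix a note, and let $\tau_x$ be its tree for $x$, with repeated queries on a path removed. The variables are the pairs $(t,x')$, ordered by $t$ and then by a fixed enumeration of $X'$. The *popularity* of a variable is the number of trees containing it. With $M=2^T$, the popularities sum to at most $MN$.

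Take integers $J\ge M/\eta$ and $R\ge4M^2/\eta^2$. Among the ranges $(R^j,R^{j+1}]$, $0\le j<J$, choose one, say $(P,RP]$, such that the popularities lying in it sum to at most $\eta N$. Call a variable *rare* if its popularity is between 1 and $P$, and *common* if it exceeds $RP$. There are at most $MN/(RP)$ common variables. The set $G$ of points whose trees contain only rare and common variables has size at least $(1-\eta)N$.

*Concentration.* Fix an assignment $\sigma$ to the common variables. For $x\in G$, the restricted tree $\tau_x^\sigma$, with its variables in the order above, is a decoder in the relevant class. Put
$$A=\sum_{x\in G}L(f(x),\tau_x^\sigma),\qquad S=\sum_{x\in G}l(f(x),\tau_x^\sigma(z)).$$
The terms of $A$ are independent, lie in $[0,1]$, and have mean at least $c$. Hence
$$\Pr(A<c|G|-\eta N)\le e^{-2\eta^2N}.$$

Now condition on $f$ and reveal the rare variables in order. Given all earlier calls and the other bits of its own call, each equals 1 with probability $\alpha$ or $1-\alpha$. The revealed bits therefore form a source with parameter $\alpha$. So the sum of the trees' current values is a submartingale running from $A$ to $S$.

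A variable of popularity $p$ changes this sum by at most $p$, and $\sum p^2\le PMN$ over the rare variables. Azuma's inequality gives
$$\Pr(S<A-\eta N)\le e^{-\eta^2N/(2MP)}.$$
There are at most $2^{MN/(RP)}\le e^{\eta^2N/(4MP)}$ assignments $\sigma$. The probability that any of them has $S<(c-3\eta)N$ is thus at most $2e^{-\eta^2N/(4MR^J)}$. This remains $o(1)$ after a union bound over the $2^{o(N)}$ notes.

*The actual predictor.* Take the note that the reduction writes, and let $\sigma$ be the values that the returned classifiers give to its common variables. Unless the fallback was used, the prediction at $x\in G$ is $\tau_x^\sigma(z)$ whenever $\tau_x$ contains no heavy rare variable. There are at most $n\sqrt N$ heavy variables, so this excludes at most $n\sqrt N R^J=o(N)$ points.

The expected loss is therefore at least $c-3\eta-o(1)$. The same holds for some fixed $f$ after averaging over the coins. Let $N\to\infty$, then $\eta\to0$ and $\alpha\to\epsilon$. ∎

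### 3.3 Where Channel Capacity Applies

For multiclass classification, randomly permuting the labels shows that $c_{n,n}$ is the least average error of a length $n$ feedback code with $\ell$ messages. For fixed $\epsilon$ and $\delta\in(0,1)$, the least length at which such a code reaches error $\delta$ is
$$(1+o(1))\,\frac{\log_2\ell}{1-H(\epsilon)}\qquad(\ell\to\infty),\tag{2}$$
by the coding theorem and the strong converse with feedback [18]. By Theorem 1, this is also the optimal number of calls for plain reductions. We will need a nonasymptotic bound as well.

**Lemma 1** *(Length of a code)* *For multiclass classification with $\gamma,\delta\le\frac14$, if $c_{n,n}(\epsilon)\le\delta$ then $n\ge\ln(\ell/\delta)/(64\gamma^2)$.*

*Proof.* Take a decoder with average error at most $\delta$, and let $k$ be uniform. Compare the law of $(k,z)$ under the best sender with the law in which $z$ is uniform and independent of $k$. By the chain rule, the relative entropy in each direction is at most $4\gamma^2n$.

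Decoding succeeds with probability at least $1-\delta$ under the first law and $1/\ell$ under the second. Adding the two data processing inequalities gives
$$8\gamma^2n\ge\Bigl(1-\delta-\frac1\ell\Bigr)\ln\frac{(\ell-1)(1-\delta)}{\delta}\ge\frac18\ln\frac\ell\delta.\qquad∎$$

For many familiar reductions, the same limits apply to evaluations. Say that a plain reduction has *fixed labels* if call $t$ gives $(x,k)$ a label $b_t(k)$, where $b_t$ is chosen before training. Its weights and prediction rule are arbitrary. AdaBoost, one-against-all, output codes, the tree and the multiclass filter tree all have fixed labels.

**Theorem 2** *(Fixed labels)* *A reduction with fixed labels and $T$ evaluations cannot guarantee less than $c_{T,T}(\epsilon)$, however many calls it makes.*

*Proof.* Use the problem and oracle of Section 3.2, with $b=b_t\circ f$ and with $\pi$ optimal for $c_{T,T}(\alpha)$. The tuples $(f(x),z(1,x),\dots,z(n,x))$ are now independent across $x$.

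Fix a note. Given $f(x)$, the bits read by $\tau_x$ form a source *in the order in which they are read*. The prediction is a function of these at most $T$ bits, so $E\,l(f(x),\tau_x(z))\ge c_{T,T}(\alpha)$. Apply Hoeffding's inequality and a union bound over notes. Discard the at most $n\sqrt N$ heavy points and take limits as before. ∎

## 4 The Optimal Reduction

### 4.1 The Tournament Reduction

Call a decoder a *tournament* if every internal node has its own variable, transmitted after all the variables below it. A *bracket* is a complete binary tree of depth $T$ with a prediction at each leaf, repeats allowed. Numbering its nodes in postorder makes it a tournament of length $2^T-1$.

Given any tree $\tau$ and any $k$, imagine a knockout competition among the leaves. At each node, independently, the entrant with smaller loss advances with probability $1-\epsilon$. Let $W(k,\tau)$ be the expected loss of the winner. It depends only on the shape of $\tau$ and its leaves, and not on which variables the nodes read.

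The *tournament reduction* applies Section 3.1 to a random bracket.

| $g(\epsilon)$ | Calls | Evaluations | Plain and clean |
|---|---|---|---|
| $\max_k E_\tau W(k,\tau)$ | $2^T-1$ adaptive | $T$ | Yes |

**Theorem 3** *(Tournaments are optimal)* *Every decoder satisfies $L(k,\tau)\ge W(k,\tau)$, with equality for tournaments. Consequently, for every domain,*
$$g_T(\epsilon)=\min_\mu\max_k E_{\tau\sim\mu}W(k,\tau),$$
*where $\mu$ ranges over distributions on brackets of depth $T$.*

One might hope to do better by sharing classifiers between subtrees, so that one subtree tends to be right when the other is wrong. The proof shows that creating such negative correlation costs at least as much as it gains.

*Proof.* In a tournament, the sender knows both entrants when a node's bit is due. Asking for the better one gives expected loss $W(k,\tau)$, so $L\le W$ for tournaments.

For the reverse inequality, fix $k$ and a threshold $u$. Call $y$ *bad* if $l(k,y)>u$, and let $e(\tau)$ be the probability that the competition has a bad winner. At a leaf this is 0 or 1. For a tree with subtrees $\tau_0,\tau_1$, it is $\varphi(e(\tau_0),e(\tau_1))$, where
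$$\varphi(a,b)=\epsilon(a+b)+(1-2\epsilon)ab.$$
Both partial derivatives of $\varphi$ are at least $\epsilon$ on $[0,1]^2$. We show by induction on depth that every source satisfies
$$\Pr(\tau(z)\text{ is bad})\ge e(\tau).\tag{3}$$
Integrating over $u\in[0,1]$ then gives $L\ge W$.

For a leaf, (3) is immediate. Otherwise, let the root read $z_j$, so that neither subtree reads it. Let $a_t$ and $b_t$ be the values of $\tau_0$ and $\tau_1$ after $t$ bits, for the loss that indicates badness. Each is computed as though the sender cared about that subtree alone. By induction, $a_0\ge e(\tau_0)$ and $b_0\ge e(\tau_1)$.

*We claim that $\varphi(a_t,b_t)$ is a submartingale.* Condition on the past. Write $a,b$ for the current values and $a',b'$ for the next ones. Let $\Delta_a\in[0,1]$ be the gap between the two possible values of $a'$, and define $\Delta_b$ likewise. We have $Ea'\ge a$, $Eb'\ge b$, and
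$$E\varphi(a',b')=\varphi(Ea',Eb')+(1-2\epsilon)\operatorname{Cov}(a',b').$$
If one value of the next bit minimizes both $a'$ and $b'$, the covariance is nonnegative and the claim follows.

Otherwise the two subtrees prefer opposite bits. Since $E\varphi(a',b')$ is affine in the probability of the next bit, it suffices to check the two extreme probabilities. By symmetry, suppose that the bit minimizing $a'$ has probability $1-\epsilon$. Then
$$Ea'=a,\qquad Eb'=b+(1-2\epsilon)\Delta_b,\qquad \operatorname{Cov}(a',b')=-\epsilon(1-\epsilon)\Delta_a\Delta_b.$$
Using the bound on the derivative,
$$E\varphi(a',b')-\varphi(a,b)\ge\epsilon(1-2\epsilon)\Delta_b\bigl(1-(1-\epsilon)\Delta_a\bigr)\ge0.$$
This proves the claim.

Now condition on $z_{<j}$, and put $a=a_{j-1}=a_j$ and $b=b_{j-1}=b_j$. The probability of a bad output is at least $a$ if $z_j=0$, and at least $b$ if $z_j=1$. It is therefore at least
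$$(1-\epsilon)\min(a,b)+\epsilon\max(a,b)=\epsilon(a+b)+(1-2\epsilon)\min(a,b)\ge\varphi(a,b).$$
Taking expectations and using the claim, the probability of a bad output is at least $\varphi(a_0,b_0)\ge e(\tau)$. This is (3).

Finally, any tree of depth at most $T$ extends to a bracket by repeating its shallow leaves, and this does not change $W$. The formula for $g_T$ follows from Theorem 1. ∎

**The importance weights.** Fixing the first $t$ bits of a tournament leaves a smaller tournament. So $V_t$ is the winner's expected loss when the first $t$ matches are decided by the classifiers and the rest are played at random.

For a 0/1 loss this gives a simple rule. An example is used at node $v$ only if exactly one entrant is correct, and its label names that entrant. Its weight is
$$\prod_s\bigl(\epsilon+(1-2\epsilon)e_s\bigr).$$
Here $s$ ranges over the siblings of the nodes on the path from $v$ to the root, and $e_s$ is the current probability that $s$ produces a wrong prediction on this example. If $s$ is already trained, $e_s$ is 0 or 1.

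### 4.2 Multiclass Classification

The *cyclic bracket* lists $1,2,\dots,\ell,1,2,\dots$ along its leaves, starting from a uniformly random label. To state its error, define $E_0(0)=1$, $E_0(1)=0$, and
$$E_{t+1}(i)=\varphi\bigl(E_t(\lfloor i/2\rfloor),E_t(\lceil i/2\rceil)\bigr),\qquad 0\le i\le2^{t+1}.$$

**Theorem 4** *(Multiclass error efficiency)* *The cyclic bracket is optimal. If $2^T=q\ell+j$ with $0\le j<\ell$, then*
$$g_T(\epsilon)=\frac{j\,E_T(q+1)+(\ell-j)\,E_T(q)}{\ell}.$$
*In particular, for $\ell=2^d$,*
$$g_d=1-(1-\epsilon)^d,\qquad g_{T+1}=2\epsilon g_T+(1-2\epsilon)g_T^2\quad(T\ge d).$$

With two labels, two evaluations give $3\epsilon^2-2\epsilon^3$, the error that Schapire [13] obtains from a vote of three. With 16 labels and $\epsilon=0.1$, the tree and Hadamard bounds of [2] are both $0.4$. The optimal guarantees are:

| $T$ | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|
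| $g_T$ | 0.344 | 0.163 | 0.054 | 0.013 | 0.0028 |

*Proof.* Put $U_t=\epsilon+(1-2\epsilon)E_t$. The recursion becomes
$$U_{t+1}(i)=\epsilon(1-\epsilon)+U_t(\lfloor i/2\rfloor)\,U_t(\lceil i/2\rceil).$$
We claim that each $U_t$ is a log-convex sequence. This is trivial for $t=0$. The successive differences of the logarithm of the product are those of $\log U_t$, each repeated twice, so the product is log-convex. Adding a positive constant preserves log-convexity, which proves the claim.

It follows that, for fixed $i_0+i_1$, the product $U_t(i_0)U_t(i_1)$ is smallest when $|i_0-i_1|\le1$. The same is then true of $\varphi(E_t(i_0),E_t(i_1))$. By induction, a label that occupies $i$ leaves of a bracket has error at least $E_T(i)$. Equality holds if every node splits the label's copies as evenly as possible.

Since $U_T$ is log-convex, $E_T$ is convex. The label counts sum to $2^T$, so the error of any bracket, averaged over labels, is at least the stated expression.

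In a cyclic bracket, two intervals of equal length contain numbers of copies of a label that differ by at most one. Thus every split is as even as possible. Each label has $q+1$ copies with probability $j/\ell$, and $q$ copies otherwise, so the bound is attained.

For $\ell=2^d$, use $E_t(0)=1$ and $\varphi(1,e)=\epsilon+(1-\epsilon)e$ on the first $d$ levels, and $\varphi(e,e)$ afterwards. ∎

**Corollary 1** *(Number of evaluations)* *For $0<\delta<\frac12$, the least $T$ with $g_T(\epsilon)\le\delta$ satisfies*
$$\frac{\ln\frac\ell2}{\ln(2-2\epsilon)}+\frac{\ln\frac1{2\delta}}{\ln\frac1{2\epsilon}}-1\ \le\ T\ \le\ \frac{\ln\frac{\ell}{2\epsilon}}{\ln(2-2\epsilon)}+\frac{\ln\frac1\delta}{\ln\frac1{2\epsilon}}+3.$$

The gap between these bounds depends only on $\epsilon$. For $\epsilon=\frac14$, fixed $\delta$ and large $\ell$, the optimum is about $1.71\log_2\ell$ evaluations. By (2) and Theorem 2, reductions with fixed labels need about $5.30\log_2\ell$.

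*Proof.* Put $\rho=1-2\epsilon$. We have
$$\varphi(a,b)\ge\epsilon(a+b),\qquad 1-\varphi(a,b)\le(1-\epsilon)(2-a-b).$$
Since $g_T$ is the least label-averaged error of a bracket, it follows that
$$g_{T+1}\ge(1-\rho)g_T,\qquad 1-g_{T+1}\le(1+\rho)(1-g_T).$$
Starting from $g_0=1-1/\ell$, the error stays at least $\frac12$ through level $\lfloor\ln(\ell/2)/\ln(1+\rho)\rfloor$. Each later level multiplies it by at least $1-\rho$. This gives the lower bound.

For the upper bound, seed the leaves independently and uniformly. The errors satisfy $e_0=1-1/\ell$ and $e_{t+1}=\varphi(e_t,e_t)$. Their odds $o_t=e_t/(1-e_t)$ satisfy
$$\frac{o_{t+1}}{o_t}=\frac{1-\rho+\rho e_t}{1+\rho e_t}\le\min\Bigl\{\frac1{1+\rho},\ 1-\rho+\rho^2o_t\Bigr\}.$$
Let $t_1=\lceil\ln(\ell/(1-\rho))/\ln(1+\rho)\rceil$. The first estimate gives $o_{t_1+i}\le(1-\rho)(1+\rho)^{-i}$. The second then gives
$$o_{t_1+i}\le(1-\rho)^{i+1}\prod_{s\ge0}\bigl(1+\rho^2(1+\rho)^{-s}\bigr)\le(1-\rho)^{i+1}\exp(2\rho)\le(1-\rho)^{i-1}.$$
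Take $i=1+\lceil\ln(1/\delta)/\ln(1/(1-\rho))\rceil$. ∎

## 5 Reductions With Few Calls and Few Evaluations

The optimal tournament makes exponentially many calls in $T$. We avoid this by letting matches share their entrants. Random layered constructions of this kind have been used to compute majority [9,17]. Ours evolves as the Wright–Fisher model of a population under selection.

### 5.1 The Shared Tournament Reduction

Let $m=\lceil1/\gamma\rceil$. A *block* decodes one bit, as follows.

1. Layer 0 has two nodes, with values 0 and 1.
2. Layers $1,\dots,m-1$ have $m$ nodes each, and layer $m$ has one.
3. Every node above layer 0 has two children, drawn independently and uniformly from the preceding layer. It also has its own variable, which selects the child whose value it takes.

Variables are transmitted layer by layer from the bottom. Reading down from the top finds the block's output in $m$ evaluations.

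Give each label an independent uniform codeword of length $r=\lceil44\ln(\ell/\delta)\rceil$. The decoder runs $r$ independent blocks and outputs a label whose codeword is nearest to the result. Apply Section 3.1 to this random decoder.

| $g(\epsilon)$ | Calls | Evaluations | Plain and clean |
|---|---|---|---|
| $\delta$ | at most $rm^2$, adaptive | $rm$ | Yes |

**Theorem 5** *(Shared tournament efficiency)* *The shared tournament guarantees multiclass error $\delta$ with $O(\ln(\ell/\delta)/\gamma^2)$ calls and $O(\ln(\ell/\delta)/\gamma)$ evaluations. For $\gamma,\delta\le\frac14$, both counts are optimal up to absolute constants: the first among clean plain reductions, and the second among all clean reductions.*

*Proof.* Optimality follows from Theorem 1, Lemma 1 and Corollary 1. For the guarantee, it suffices by Section 3.1 to exhibit a sender whose error, averaged over the decoder, is at most $\delta$ for every $k$.

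Within a block, call a node *right* if its value is the intended bit. The sender selects a right child whenever there is one. This rule ignores later layers, so we may reveal the wiring one layer at a time.

Let $G_t$ be the fraction of right nodes in layer $t$, and put $Q_t=G_t(1-G_t)$. Then $G_0=\frac12$. Given the past, the nodes of layer $t+1$ are independently right with probability
$$p=G_t^2+2(1-\epsilon)Q_t=G_t+2\gamma Q_t.$$
Here $p\ge G_t$ and $1-p\ge(1-2\gamma)(1-G_t)$. So for $t+1<m$,
$$E[Q_{t+1}\mid G_t]=(1-1/m)\,p(1-p)\ge\lambda Q_t,\qquad\text{where }\lambda=(1-\gamma)(1-2\gamma).$$
Since $1-\lambda\le3\gamma$ and $\lambda^m\le e^{-3}$, the top node is right with probability
$$\frac12+2\gamma\sum_{t<m}EQ_t\ \ge\ \frac12+\frac\gamma2\cdot\frac{1-\lambda^m}{1-\lambda}\ \ge\ \frac12+\frac{1-e^{-3}}6\ >\ 0.65.$$
This probability does not depend on the intended bit, and the blocks are independent.

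For $y\ne k$, let $Z_y$ be the number of agreements between the decoded string and the codeword of $y$, minus the corresponding number for $k$. With $\beta=\sqrt{0.65/0.35}$, the error indicator is at most
$$\Phi=\sum_{y\ne k}\beta^{Z_y}.$$
Each coordinate independently contributes 0 to $Z_y$ with probability $\frac12$, and $+1$ with probability at most $0.35/2$. Otherwise it contributes $-1$. Hence
$$E\Phi\le\ell\Bigl(\tfrac12+\sqrt{0.35\cdot0.65}\Bigr)^r\le\ell e^{-r/44}\le\delta.\qquad∎$$

### 5.2 Time Efficiency

The weights need not be computed from the optimal values $V_t$. Draw each node's children with fresh coins just before its call. In place of $V_t$, use the conditional expectation of $\Phi$ when the sender above transmits the remaining bits.

Drawing the children preserves this quantity in expectation. Just before a call it equals $(1-\epsilon)v_b+\epsilon v_{1-b}$ for the sender's choice $b$, which is at least $\min(v_0,v_1)+\epsilon|v_0-v_1|$. Thus (1) holds with "$\le$", and the guarantee is unchanged.

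Each term of this conditional expectation is a product over blocks. The failure probability of an unfinished block depends only on the current position, the values of the two children, and the numbers of right nodes in the current and preceding layers. Dynamic programming therefore computes all the weights of an example in time polynomial in $\ell$, $1/\gamma$ and $\ln(1/\delta)$.

## 6 Conclusion

Calls and evaluations obey different laws. The calls of a plain reduction are exactly the uses of a noisy channel with feedback. The best use of $T$ evaluations is a knockout tournament, which for weak classifiers improves quadratically in $1/\gamma$ on every reduction with fixed labels.

Several questions remain. We have no closed form for $g_{n,T}$ at intermediate numbers of calls. We do not know whether one plain reduction can attain $g_T(\epsilon)$ for all $\epsilon$ at once. Finally, we charge one unit for each evaluation, and it remains to be seen which practical learners can cheaply predict which of two earlier predictors is right.
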